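# The maximal gain of input-constrained predictive controllers over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates and size bounds for neural network (NN) approximations of model predictive control (MPC) depend on the Lipschitz constant, or maximal gain, of the MPC law. We determine how this constant grows with the horizon $T$ for almost every linear plant, assuming symmetric box input constraints, no state constraints and positive definite stage weights. Let $s$ be the number of complex conjugate pairs of unstable poles. The gain is bounded if $s=0$, and otherwise equals $T^s$ up to logarithmic factors. The same integer governs the infinite-horizon constrained regulator. On large bounded sets of stabilizable states its modulus of continuity is $\delta(\log 1/\delta)^{s+o(1)}$ when $s\ge1$, so it is not Lipschitz. The least gain of a ReLU network that approximates it there within $\varepsilon$ is then $(\log 1/\varepsilon)^{s+o(1)}$.

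## I. Introduction

Linear-quadratic MPC defines its feedback law through a parametric quadratic program. The law is continuous and piecewise-affine (PWA) [2], and its Lipschitz constant is the largest gain among its affine pieces. This number measures how strongly the controller amplifies an error in the state. It also enters the analysis of cheap substitutes for MPC, such as networks of rectified linear units (ReLUs).

Fabiani and Goulart [1] certify such a network through the size and the Lipschitz constant of its approximation error. Along the way, they compute the maximal gain of a given MPC law by a mixed-integer linear program. That program returns one number for one horizon. It does not tell which plants have large gains, or whether the gain stays bounded when the horizon is lengthened to enlarge the region of attraction. We answer both questions for input-constrained MPC and almost every plant.

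### A. Related works

The maximal gain at a fixed horizon is studied in [1], [3]. Computing it for general parametric quadratic programs is APX-hard [4]. The sufficient ReLU network sizes in [5] grow with a power of the gain on the region considered.

Under input constraints, there is an explicit bound in terms of the condensed Hessian [6]. For unstable, stabilizable plants it grows exponentially with the horizon. Horizon-independent sensitivity estimates such as [9] assume uniform regularity of the active constraints, which fails when an unstable plant is saturated for a long time.

On compact subsets of the interior of the stabilizable set, the infinite-horizon problem reduces to a finite one [7], [8]. The constrained linear quadratic regulator (LQR) is therefore PWA and Lipschitz on each such subset [2]. To our knowledge, its regularity up to the boundary has not been determined.

Two of our tools are classical. Bounding weighted least-squares solutions by subdeterminants, uniformly in the weights, goes back at least to [10], [11]. Our estimate for small values of sparse polynomials is an elementary relative of the Turán–Nazarov inequality [12].

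### B. Summary of contributions

For almost every plant, under Standing Assumption 2.1 below, we make the following contributions:

- We prove that the maximal gain is bounded in $T$ if all unstable poles are real. Otherwise it is $T^s$ up to logarithmic factors, whatever the weights and the number of inputs.
- We find a modulus of continuity valid for all horizons on bounded sets of stabilizable states. For $s\ge1$, its logarithmic exponent is sharp for the constrained LQR.
- We deduce the trade-off between the worst-case error and the gain of a ReLU approximation of that regulator.

### C. Paper organization

We formulate the problem in §II and state the main results in §III. After the preliminaries in §IV, upper bounds are proved in §V and lower bounds in §VI. Consequences are discussed in §VII. The Appendix proves the arithmetic estimates.

### Notation

Norms are Euclidean unless indicated, $\|x\|_Q^2=x^\top Qx$, and $\mathbb N_\infty=\mathbb N\cup\{\infty\}$. The Lipschitz constant of $F$ on $\mathcal S$ is $\mathcal L(F,\mathcal S)$. The imaginary unit is $i$. The constant $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the problem data but never on the horizon. For symmetric matrices, $\lesssim$ and $\asymp$ refer to the semidefinite order. The norm of a polynomial is that of its coefficient vector, and its support is the set of its exponents.

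## II. A sensitivity problem

Consider the plant
$$x^+=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=[-1,1]^m. \tag{1}$$
The MPC law $u_T(x)$ is the first element of the sequence $v=(v_0,\dots,v_{T-1})\in\mathcal U^T$ that minimizes
$$J_T(x,v)=\tfrac12\|x_T\|_P^2+\tfrac12\sum_{k<T}\big(\|x_k\|_Q^2+\|v_k\|_R^2\big), \tag{2}$$
where $x_0=x$ and $x_{k+1}=Ax_k+Bv_k$.

**Standing Assumption 2.1.** The weights $Q\succ0$, $R\succ0$, $P\succeq0$ do not depend on $T$. No state or terminal constraint is imposed. The set $\mathcal X$ of initial states of interest is bounded and convex. □

Let $\mathcal N$ be the convex set of *stabilizable* states, namely those with finite infinite-horizon cost. On $\mathcal N$, the constrained LQR $u_\infty$ is defined in the same way, with $T=\infty$.

We have $u_T\to u_\infty$ pointwise on $\mathcal N$. Indeed, truncating the infinite-horizon optimizer shows that the upper limit of the optimal costs is at most the infinite-horizon optimum. Every termwise limit point of the optimizers is thus optimal, and the optimizer is unique.

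We study $\mathcal L(u_T,\cdot)$ and the modulus of continuity
$$\omega_T(\delta)=\sup\{\|u_T(x)-u_T(\tilde x)\| : x,\tilde x\in\mathcal X\cap\mathcal N,\ \|x-\tilde x\|\le\delta\}.$$

## III. Growth of the maximal gain

Let $d$ be the number of eigenvalues of $A$ of modulus greater than one, and $s$ the number of nonreal conjugate pairs among them. "Almost every" refers to Lebesgue measure on the pairs $(A,B)$. The exceptional set does not depend on the weights.

**Theorem 3.1.** For almost every plant, the following hold.

(i) If $s=0$, then $\sup_{T\in\mathbb N}\mathcal L(u_T,\mathbb R^n)<\infty$.

(ii) If $s\ge1$, there is a ball $\mathcal B$ centred at the origin such that, for all large $T$,
$$\frac{T^s}{(\log T)^C}\le\mathcal L(u_T,\mathcal B)\le\mathcal L(u_T,\mathbb R^n)\le T^s(\log T)^C .$$
The lower bound also holds on the feasible set when constraints $x_k\in\mathcal X$ are added to (2), provided that $\mathcal X\supseteq\mathcal B$. □

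The next result shows that, on $\mathcal X\cap\mathcal N$, large gains can persist only over very short distances.

**Theorem 3.2.** For almost every plant and all sufficiently small $\delta$,
$$\sup_{T\in\mathbb N_\infty}\omega_T(\delta)\le\delta\,(\log1/\delta)^s(\log\log1/\delta)^C .$$
If $s\ge1$ and $\mathcal X\supseteq\mathcal B$, then also
$$\omega_\infty(\delta)\ge\delta\,(\log1/\delta)^s(\log\log1/\delta)^{-C},$$
so that $u_\infty$ is not Lipschitz on $\mathcal X\cap\mathcal N$. □

The mechanism is as follows. Near the boundary of $\mathcal N$, almost all inputs over a long initial stretch are saturated. An oscillatory mode can make the effect of a late unsaturated input parallel to that of the first input, up to an angle of about $1/T$. A small transversal change of the state then forces a much larger change of both inputs. We show that $s$ such coincidences can be chained, and that almost surely nothing worse occurs. The proofs are completed at the end of §VI.

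## IV. Mathematical background

We discard a null set of plants so that $A$ has no eigenvalue on the unit circle, its unstable eigenvalues are simple, and two of them have equal modulus only if they are conjugate.

Choose real coordinates $x=(x^{\rm u},x^{\rm s})$ with $A=\operatorname{diag}(A_{\rm u},A_{\rm s})$, where $A_{\rm s}$ and $\Lambda=A_{\rm u}^{-1}$ are Schur stable. The eigenvalues $\mu_1,\dots,\mu_d$ of $\Lambda$ are called *modes*. Their moduli are ordered as $r_1\le\dots\le r_d<1$. Fix $\gamma<1$ larger than the spectral radii of $\Lambda$ and $A_{\rm s}$, and larger than every ratio $r_l/r_{l'}<1$.

### A. Optimality conditions

The costate $\lambda$ and the gradient $g$ of (2) with respect to $v$ satisfy
$$\lambda_T=Px_T,\qquad\lambda_k=Qx_k+A^\top\lambda_{k+1},\qquad g_k=Rv_k+B^\top\lambda_{k+1}. \tag{3}$$
A sequence $v\in\mathcal U^T$ is optimal if and only if
$$v_{k,j}=-\operatorname{sign}g_{k,j}\quad\text{whenever }g_{k,j}\neq0. \tag{4}$$
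Direct substitution gives
$$x_k^\top\lambda_k-x_{k+1}^\top\lambda_{k+1}=\|x_k\|_Q^2+\|v_k\|_R^2-v_k^\top g_k. \tag{5}$$
The recursions for $x^{\rm s}$ and $\lambda^{\rm u}$ are stable forward in time. Those for $x^{\rm u}$ and $\lambda^{\rm s}$ are stable backward in time.

Let $b_{k,j}$ be the $j$-th column of $\Lambda^{k+1}B_{\rm u}$, where $B_{\rm u}$ is the unstable block of $B$. We call it the *column* with time $k$ and channel $j$. For $K\le T$,
$$x_0^{\rm u}=\Lambda^Kx_K^{\rm u}-\sum_{k<K,\,j}b_{k,j}v_{k,j}. \tag{6}$$
In conjugate-symmetric eigencoordinates, $b_{k,j}=(\beta_{lj}\mu_l^k)_{l=1}^d$.

### B. Small divisors

**Definition 4.1.** Take mode indices $l_1<\dots<l_r$ and distinct pairs $(t_a,j_a)$ with integer times $t_1\le\dots\le t_r$. The associated *normalized minor* is
$$D=\Big|\det\big(\beta_{l_aj_{a'}}\mu_{l_a}^{t_{a'}}\big)_{a,a'}\Big|\Big/\prod_a r_{l_a}^{t_a},$$
and its *spread* is $t_r-t_1$. We denote by $\chi_N$ the largest value of $1/D$ among the $d\times d$ minors of spread at most $N$, with $\chi_N=1$ if $d=0$. □

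A common shift of the times leaves $D$ unchanged. The rearrangement inequality, applied to each term of the determinant, gives $D\lesssim1$.

**Proposition 4.2.** For almost every plant there is $\kappa\ge1$ such that:

(i) the argument $\theta$ of each nonreal mode satisfies $|\sin k\theta|\gtrsim1/(k\log^2(k+1))$ for $k\ge1$;

(ii) every normalized minor of spread $\Delta$ satisfies $D\gtrsim(1+\Delta)^{-\kappa}$;

(iii) $\chi_N\lesssim N^s(\log N)^C$ for $N\ge2$, and $\chi_N\lesssim1$ if $s=0$. □

The proof is in the Appendix. From now on the plant has these properties, and all arguments are deterministic.

## V. Upper bounds via weighted least squares

Fix a channel $j_0$ and put $b=b_{0,j_0}$. A primed sum omits the pair $(0,j_0)$.

**Lemma 5.1.** Let $d\ge1$.

(i) If $c$ is orthogonal to $d-1$ columns other than $b$ with times in $[0,N]$, then $\|c\|\lesssim\chi_N|c^\top b|$.

(ii) For $K\ge1$ and arbitrary weights $a_{k,j}\ge0$, the matrix
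$$G_K={\sum_{k<K,\,j}}'a_{k,j}b_{k,j}b_{k,j}^\top+\Lambda^K(\Lambda^K)^\top$$
satisfies $\operatorname{tr}G_K^{-1}\lesssim\chi_{K+d}^2\,b^\top G_K^{-1}b$. □

*Proof.* Let $S$ be such a set of $d-1$ columns, with times $t_2\le\dots\le t_d$. By rearrangement, the volume of the parallelotope they span satisfies
$$\operatorname{vol}(S)\lesssim\prod_{a\ge2}r_a^{t_a}\lesssim\chi_N|\det(b,S)|.$$
This proves (i).

For (ii), the columns $b_{0,1},\dots,b_{d-1,1}$ form a basis. Up to constant factors, we may thus replace $\Lambda^K(\Lambda^K)^\top$ by $\sum_{h<d}b_{K+h,1}b_{K+h,1}^\top$. The Cauchy–Binet formula then gives
$$\frac{\operatorname{tr}G_K^{-1}}{b^\top G_K^{-1}b}\asymp\frac{\sum_Sa_S\operatorname{vol}(S)^2}{\sum_Sa_S\det(b,S)^2},$$
where $a_S$ is the product of the weights in $S$. Apply the first estimate term by term. ■

**Proposition 5.2.** $\mathcal L(u_T,\mathbb R^n)\lesssim\chi_{T+d}$. □

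*Proof.* Consider two initial states with difference $\xi$. Let $w$, $\Delta g$ and $\Delta\lambda$ be the differences of the corresponding optimal inputs, gradients and costates. By (4), $w_{k,j}\Delta g_{k,j}\le0$.

On the support of $w$ put $\pi_{k,j}=-\Delta g_{k,j}/w_{k,j}\ge0$. Since (3) is linear, $w$ is the unconstrained minimizer of
$$\mathcal J=2J_T(\xi,w)+\sum\pi_{k,j}w_{k,j}^2$$
among the sequences vanishing off this support. Summing (5) shows that the minimum equals $\xi^\top\Delta\lambda_0$.

Let $\eta$ be the terminal unstable state in this problem. For every such sequence,
$$\mathcal J\asymp\|\xi^{\rm s}\|^2+\|\eta\|^2+\sum(1+\pi_{k,j})w_{k,j}^2 .$$
The upper estimate follows from Young's convolution inequality for the two stable state recursions. The lower one follows from $Q,R\succ0$ and $\|\eta\|\lesssim\|x_{T-1}\|+\|w_{T-1}\|$. If $d=0$, comparison with $w=0$ ends the proof.

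Otherwise, suppose that $w_{0,j_0}\ne0$. Define $G_K$ with $a_{k,j}=1/(1+\pi_{k,j})$ on the support of $w$, and $a_{k,j}=0$ elsewhere. Let $\mathcal J(\xi,a)$ be the minimum of $\mathcal J$ when the entry $(0,j_0)$ is fixed to $a$. This is a positive semidefinite quadratic form, and (6) gives
$$\mathcal J(\xi,a)\asymp\|\xi^{\rm s}\|^2+(1+\pi_{0,j_0})a^2+\|\xi^{\rm u}+ab\|^2_{G_T^{-1}}. \tag{7}$$
Its minimizer in $a$ is $w_{0,j_0}$. By the Cauchy–Schwarz inequality and $G_T\lesssim I$,
$$w_{0,j_0}^2\le\frac{\mathcal J(\xi,0)}{\mathcal J(0,1)}\lesssim\|\xi\|^2\frac{\operatorname{tr}G_T^{-1}}{b^\top G_T^{-1}b}. \tag{8}$$
Lemma 5.1(ii) concludes the proof. ■

At resolution $\delta$, only the first $O(\log1/\delta)$ prediction steps matter.

**Proposition 5.3.** Let $\delta$ be small and $K=\lceil2\log\delta/\log\gamma\rceil$. Then $\omega_T(\delta)\lesssim\delta\,\chi_{2K+d}$ for all $T\in\mathbb N_\infty$. □

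*Proof.* By Proposition 5.2 and pointwise convergence, we may assume $2K\le T<\infty$ and $d\ge1$. Keep the notation above, with both states in $\mathcal X\cap\mathcal N$ and $\|\xi\|\le\delta$. Put $\chi=\chi_{K+d}$.

A trajectory of finite cost starting in $\mathcal X$ is bounded by a constant, by the stable recursions. Hence the optimal cost in (2) is $O(T)$, and the optimal trajectory has $\|x_T\|\lesssim\sqrt T$. It follows that $\|x_k\|\lesssim1+\sqrt T\gamma^{T-k}$, so $x_k$ and $\lambda_k^{\rm s}$ are $O(1)$ for $k\le T/2$. By (3) and (6), for $k<K$,
$$\Delta g_{k,j}=b_{k,j}^\top\Delta\lambda_0^{\rm u}+O(1),\qquad\xi^{\rm u}=-\sum_{k<K,\,j}b_{k,j}w_{k,j}+O(\delta^2). \tag{9}$$
Define $M(c)=\sum'_{k<K,j}|w_{k,j}|\,|c^\top b_{k,j}|$.

*Case 1: $M(\bar c)\le2\delta$ for some unit vector $\bar c$.* The hyperplanes $c^\top b_{k,j}=0$ appearing in the sum cut the affine space $\bar c^\top c=1$ into pointed polyhedra. On each of them $M$ is affine and nonnegative. So $M$ is minimized at a vertex $c$, which is orthogonal to $d-1$ columns and has $\|c\|\ge1$. By (9),
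$$|w_{0,j_0}|\,|c^\top b|\lesssim\delta\|c\|+M(c)\lesssim\delta\|c\|.$$
Lemma 5.1(i) gives $|w_{0,j_0}|\lesssim\chi\delta$.

*Case 2: $M(c)\ge2\delta\|c\|$ for all $c$.* By (9),
$$2\delta\|\Delta\lambda_0^{\rm u}\|\le\sum\pi_{k,j}w_{k,j}^2+CK\le\xi^\top\Delta\lambda_0+CK\le\delta\|\Delta\lambda_0^{\rm u}\|+C'K.$$
Therefore $\min\mathcal J=\xi^\top\Delta\lambda_0\lesssim K$.

We have $G_T\lesssim G_K$ and $G_K\preceq G_T+C\delta^4I$. Let $\varsigma$ be the smallest eigenvalue of $G_K$. If $\varsigma\ge2C\delta^4$, then $G_T\asymp G_K$, and (8) gives $|w_{0,j_0}|\lesssim\chi\delta$.

Otherwise, (7) yields $\|\xi^{\rm u}+w_{0,j_0}b\|_{G_K^{-1}}\lesssim\sqrt K$. Lemma 5.1(ii) yields $\|b\|_{G_K^{-1}}\gtrsim\varsigma^{-1/2}/\chi$. By the triangle inequality,
$$|w_{0,j_0}|\lesssim\chi(\delta+\sqrt{K\varsigma})\lesssim\chi\delta. \qquad\blacksquare$$

## VI. Constructing states of large gain

Throughout this section $s\ge1$.

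### A. Parametrization by the costate

For a bounded input sequence on $\mathbb Z$, let $x^\circ$ and $\lambda^\circ$ be the unique bounded solutions on $\mathbb Z$ of the state and costate recursions. Put $(\Gamma v)_k=Rv_k+B^\top\lambda^\circ_{k+1}$.

The operator $\Gamma$ is a convolution with an exponentially decaying kernel. Summing (5) over $\mathbb Z$ shows that its quadratic form is positive definite on finitely supported sequences. We extend each $v\in\mathcal U^T$ by zero.

Fix $x_0^{\rm s}=0$ and $c\in\mathbb R^d$. Given $v$, choose $x_0^{\rm u}$ to minimize $J_T+c^\top x_0^{\rm u}$, so that $\lambda_0^{\rm u}=-c$. The minimum is a strictly convex quadratic function of $v$, whose gradient $g(c,v)$ is given by (3). Its minimizer $v(c)$ on $\mathcal U^T$ is continuous in $c$, and is the MPC optimizer at the associated initial state.

**Lemma 6.1.** If $\|c\|\le\gamma^{-T}$ and $v\in\mathcal U^T$, then $x_k=O(1)$, $\lambda_k=O(1+\|c\|)$ and
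$$g_{k,j}(c,v)=(\Gamma v)_{k,j}-c^\top b_{k,j}+O(\gamma^k+\gamma^{T-k}). \tag{10}$$
□

*Proof.* We have $x_k=x_k^\circ+(\Lambda^{T-k}\eta,0)$ with $\eta=x_T^{\rm u}$. As a function of $\eta$, the objective has a bounded linear term. Its Hessian is uniformly positive definite because of stage $T-1$. Hence $\eta=O(1)$.

The difference $\lambda-\lambda^\circ$ obeys the costate recursion with forcing $Q(\Lambda^{T-k}\eta,0)$. Its unstable part at time $0$ is $-c+O(1)$, and its stable part at time $T$ is $O(1)$. Propagating these forward and backward, respectively, gives the claims. ■

Fix $C_0$ with $|g_{k,j}+c^\top b_{k,j}|\le C_0$ in this lemma. By (4),
$$|c^\top b_{k,j}|>C_0\ \Longrightarrow\ v_{k,j}(c)=\operatorname{sign}(c^\top b_{k,j}). \tag{11}$$

### B. Chaining the oscillatory modes

Scale the eigencoordinates so that $\beta_{l1}=1$. We identify a change $Z_t$ of the inputs $v_{t,1}$ with the real polynomial $Z(z)=\sum Z_tz^t$. Then $\sum Z_tb_{t,1}$ has coordinates $Z(\mu_l)$.

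Let $\nu_p=\rho_pe^{i\theta_p}$, with $\rho_1<\dots<\rho_s$, represent the conjugate pairs. Put $\rho_0=0$ and $\rho_{s+1}=1$. For $0\le p\le s$, let $q_p$ be the monic polynomial whose roots are the real modes with modulus in $(\rho_p,\rho_{p+1})$, and let $d_p$ be its degree.

Fix constants $0<\sigma_0\ll\sigma_1\ll\dots\ll\sigma_s\ll1$, each small enough in terms of the plant and the next one. Let $N$ be large. Constants in exponents $e^{O(\cdot)}$ depend only on the plant. By Proposition 4.2(ii), a square matrix of modes and columns with times in $[0,\tau]$, $\tau\ge1$, has an inverse of norm $e^{O(\tau)}$.

Put $\varepsilon_N=C(\log N)^2/N$ with $C$ large. For each $p$,
$$\{k\theta_p:\ \sigma_pN\le k\le2\sigma_pN\}\ \text{ meets every arc of length }\varepsilon_N\text{ modulo }2\pi. \tag{12}$$
Indeed, Dirichlet's theorem gives a reduced fraction $a/a'$ with $a'\le\sigma_pN$ and $|\theta_p/2\pi-a/a'|\le1/(a'\sigma_pN)$. Proposition 4.2(i) forces $a'\gtrsim N/\log^2N$, and any $a'$ consecutive multiples of $\theta_p$ are $O(1/a')$-dense.

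Define a function $e$ on the modes by $e(\nu_1)=-iq_0(\nu_1)$, $e(\bar\nu_1)=\overline{e(\nu_1)}$, and $e=0$ elsewhere. It will be the direction of the state perturbation.

Let $S_p\ni0$ be a set of nonnegative times with one element more than the number of modes of modulus below $\rho_p$. For $\zeta\in\mathbb C$, there is a unique real polynomial $Z_\zeta$ supported on $S_p$ such that
$$Z_\zeta(0)=q_0(0)\operatorname{Re}\zeta,\qquad Z_\zeta(\mu_l)=e(\mu_l)\operatorname{Im}\zeta\quad(r_l<\rho_p).$$
Thus $\operatorname{Re}\zeta$ measures the change of the first input, and $\operatorname{Im}\zeta$ that of the state. The amount left to be cancelled at $\nu_p$ is the real-linear function
$$\mathcal T_p(\zeta)=Z_\zeta(\nu_p)-e(\nu_p)\operatorname{Im}\zeta .$$

**Lemma 6.2.** For $1\le p\le s$, one can choose $S_p\subset[0,\tau_p]$, where $\tau_p=3\sigma_{p-1}N$, so that $\|\mathcal T_p^{-1}\|\le e^{O(\tau_p)}$ and the number $\zeta_p=\mathcal T_p^{-1}(i\,\mathcal T_p(1))$ satisfies
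$$|\operatorname{Re}\zeta_p|\lesssim1,\qquad|\operatorname{Im}\zeta_p|\lesssim\varepsilon_N^{\,p-1}.$$
□

*Proof.* For $p=1$ take $S_1=\{0,\dots,d_0\}$. Then $Z_\zeta=q_0\operatorname{Re}\zeta$ and $\mathcal T_1(\zeta)=q_0(\nu_1)\zeta$, so $\zeta_1=i$.

Suppose that $S_p$ is given, with $p<s$. Let $r$ be the smallest modulus of a mode above $\rho_p$. Choose an integer $h=O(\log N)$ such that $(\rho_p/r)^h\asymp\varepsilon_N$ and
$$|\sin(h\theta_p+\arg q_p(\nu_p))|\gtrsim1,\qquad|\sin h\theta_{p+1}|\gtrsim1.$$
This is possible because, with a small implied constant, each condition excludes at most one of three consecutive integers.

The real polynomials supported on $H=\{0,h,h+1,\dots,h+d_p\}$ that vanish at the roots of $q_p$ form a plane, with basis
$$V_1=r^{-h}z^hq_p(z),\qquad V_2=1-\sum_{q_p(\mu)=0}\Big(\frac z\mu\Big)^h\frac{q_p(z)}{(z-\mu)q_p'(\mu)}.$$
At $\nu_p$ we have $V_2=1+O(\varepsilon_N)$ and $|V_1|\asymp|\operatorname{Im}V_1|\asymp\varepsilon_N$.

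At $\nu_{p+1}$ both values have modulus $\asymp(\rho_{p+1}/r)^h$, and the angle between them is bounded away from $0$ and $\pi$. For $d_p=0$ this follows from the choice of $h$. For $d_p\ge1$, the root $\mu$ of modulus $r$ dominates the sum, and $V_2/V_1=\pm1/((\nu_{p+1}-\mu)q_p'(\mu))+o(1)$.

Let $\Psi$ be the real-linear map $V(\nu_p)\mapsto V(\nu_{p+1})$ on this plane. Both $\Psi$ and its inverse have norm $N^{O(1)}$.

A unit complex number $u$ with $\arg u=O(\varepsilon_N)$ is the value at $\nu_p$ of a bounded real combination of $V_1,V_2$. Hence $i\Psi u$ is the value at $\nu_{p+1}$ of another bounded combination. Evaluating the latter at $\nu_p$ gives
$$\Psi^{-1}(i\Psi u)=(a+ia')u,\qquad a,a'\in\mathbb R,\quad|a|\lesssim1,\quad|a'|\lesssim\varepsilon_N. \tag{13}$$

By (12), choose $k\in[\sigma_pN,2\sigma_pN]$ such that $e^{-ik\theta_p}\mathcal T_p(1)$ has argument $O(\varepsilon_N)$. Set $S_{p+1}=S_p\cup(k+H)$. Write the new polynomial as $Z_\zeta+Z'+\rho_p^{-k}z^kV$, with $Z'$ supported on $S_p\setminus\{0\}$ and $V$ on $H$.

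The conditions at the modes below $\rho_p$ give $\|Z'\|\le e^{O(\tau_p)}\gamma^k\|V\|$. The other conditions say that $V(\nu_p)=-e^{-ik\theta_p}\mathcal T_p(\zeta)$ and that $V$ vanishes at the roots of $q_p$, up to errors $e^{O(\tau_p)}\gamma^k(|\zeta|+\|V\|)$. This system for $V$ has an inverse of norm $N^{O(1)}$. Since $\tau_p\ll k$,
$$\mathcal T_{p+1}=-(\nu_{p+1}/\rho_p)^k\big(\Psi\,e^{-ik\theta_p}\mathcal T_p+O(\gamma^{k/2})\big).$$
The bound on the inverse follows. By (13), $\zeta_{p+1}=a+a'\zeta_p+O(\gamma^{k/4})$, which completes the induction. ■

### C. Realization by optimal inputs

We now find optimal sequences whose unsaturated inputs follow this chain. The last conjugate pair supplies one more factor $\varepsilon_N$.

**Proposition 6.3.** There is a ball $\mathcal B$ with the following property. For all large $N$ and all $T\in\mathbb N_\infty$ with $T\ge N$, there are states $x,\tilde x$ whose optimal trajectories stay in $\mathcal B$ and for which
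$$\|u_T(x)-u_T(\tilde x)\|\ge\max\big\{e^{-CN},\ N^s(\log N)^{-C}\|x-\tilde x\|\big\}.$$
For $T=\infty$, both states belong to $\mathcal N$. □

*Proof.* First let $T$ be finite. Drop the index $s$ from $S_s,\tau_s,\mathcal T_s,\nu_s,\rho_s,\theta_s,q_s$. Call a mode *fast* if its modulus is below $\rho$, and *slow* if it is above $\rho$. The slow modes are the roots of $q$. Put $I=\{0,\dots,d_s\}$. For $y\in\mathbb R^I$, let $\varphi(y)$ be the scalar product of $y$ with the coefficient vector of $q$.

*Step 1: a reference pattern, independent of $N$.* Define the real sequences
$$F_j^+(h)=\sum_{r_l\ge\rho}a_l\beta_{lj}\mu_l^h,\qquad h\in\mathbb Z.$$
The coefficient of $\nu$ is $\alpha^+=-i/(2q(\nu))$, and the slow coefficients are chosen so that $F_1^+(h)=0$ for $0\le h<d_s$. Since $\varphi(F_1^+|_I)=2\operatorname{Re}(\alpha^+q(\nu))=0$, the sequence $F_1^+$ vanishes on all of $I$.

By Cramer's rule, $F_j^+(h)$ is a fixed nonzero multiple of the minor on these modes with columns $I\times\{1\}$ and $(h,j)$. Proposition 4.2(ii) gives, off $I\times\{1\}$,
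$$|F_j^+(h)|\gtrsim E(h)(1+|h|)^{-\kappa},\qquad E(h)=\max\{\rho^h,r_d^h\}. \tag{14}$$

For $w\in(-1,1)^I$, let $\bar v(w)$ equal $w$ on $I\times\{1\}$ and $\operatorname{sign}F_j^+(h)$ elsewhere. Let $Y(w)$ be the restriction of $\Gamma\bar v(w)$ to $I\times\{1\}$. The affine map $Y$ has an invertible linear part, because $\Gamma$ is positive definite. We can therefore fix $w^*$ with $\varphi(Y(w^*))\ne0$.

Fix a closed ball $\mathcal Y$ around $Y(w^*)$ on which $\varphi\neq0$. Fix also a closed ball $\mathcal W\subset(-1,1)^I$ around $w^*$ with $Y(\mathcal W)\subset\operatorname{int}\mathcal Y$.

*Step 2: a family of costates.* Put $\psi=\arg(q(\nu)/\mathcal T(1))$. By (12), choose $k\in[\sigma_sN,2\sigma_sN]$ so that $k\theta+\psi$ is congruent modulo $2\pi$ to an angle of size between $\varepsilon_N$ and $2\varepsilon_N$, having the sign of $\varphi$ on $\mathcal Y$. Let $\varepsilon$ be the sine of this angle.

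Let $S^*=(S\cup(k+I))\times\{1\}$, a set of $d$ pairs. For
$$y=(y^-,y^+)\in\mathcal K=[-C_0,C_0]^S\times\mathcal Y,$$
let $c=c(y)$ be the vector for which the values $c^\top b_{t,1}$ on $S^*$ are the entries of $y$. Abbreviate $\varphi=\varphi(y^+)$.

Write $c^\top b_{t,j}=\sum_lc_l\beta_{lj}\mu_l^t$. Put $\hat c_l=\varepsilon\mu_l^kc_l$ for the slow modes and $\hat c_l=\varepsilon\rho^kc_l$ for the others. Let $\alpha$ be the entry of $\hat c$ at $\nu$. Up to errors $O(\Delta)$, where $\Delta=\gamma^k(1+\|\hat c\|)$, the equations defining $c$ are
$$\sum_{r_l\le\rho}\hat c_l\mu_l^t=0\quad(t\in S),\qquad 2\operatorname{Re}(\alpha e^{ik\theta}\nu^h)+\sum_{r_l>\rho}\hat c_l\mu_l^h=\varepsilon y_h^+\quad(h\in I).$$
Combine the first group using the coefficients of $Z_\zeta$ at $\zeta=1$, and the second using those of $q$. Up to errors $e^{O(\tau)}\Delta$, this gives
$$\operatorname{Re}(\alpha\,\mathcal T(1))=0,\qquad2\operatorname{Re}(\alpha e^{ik\theta}q(\nu))=\varepsilon\varphi.$$
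Hence $\alpha=\varphi\,\alpha^+e^{i\psi}$, up to an error of the same form.

Let $F_j^-(t)$ be the real combination of the $\beta_{lj}\mu_l^t$ with $r_l\le\rho$ that has coefficient $\alpha^+e^{i\psi}$ at $\nu$ and satisfies $F_1^-=0$ on $S\setminus\{0\}$. Since $\operatorname{Re}(\alpha^+e^{i\psi}\mathcal T(1))=0$, also $F_1^-(0)=0$.

The first group of equations determines the fast entries of $\hat c$ from $\alpha$, and the second determines the slow entries. Thus $\|\hat c\|\le e^{O(\tau)}(1+\Delta)$, which implies $\|\hat c\|\le e^{O(\tau)}$ because $\tau\ll k$. Substituting back, we obtain
$$\varepsilon\rho^k\,c^\top b_{t,j}=\varphi F_j^-(t)+O\big(\rho^t(\gamma^{k/2}+\gamma^{k-t})\big),\qquad0\le t\le k, \tag{15}$$
$$\varepsilon\,c^\top b_{k+h,j}=\varphi F_j^+(h)+O(|\varepsilon|E(h)),\qquad h\ge-k/2. \tag{16}$$
Moreover $\|c\|\le e^{O(k)}\le\gamma^{-N}$, so Lemma 6.1 applies.

*Step 3: saturation.* By Cramer's rule, $|F_j^-(t)|/|\alpha^+|$ is a quotient of two minors in absolute value. The numerator uses all modes with $r_l\le\rho$ and the columns $S\times\{1\}$ and $(t,j)$. The denominator omits $\nu$ and $(t,j)$. Off $S\times\{1\}$, Proposition 4.2(ii) therefore gives
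$$|F_j^-(t)|\ge e^{-O(\tau)}\quad(t\le\tau),\qquad|F_j^-(t)|\gtrsim\rho^tN^{-\kappa}\quad(\tau<t\le k).$$

Let $K\asymp\log N$ be the largest integer with $\eta:=r_d^K\ge|\varepsilon|(\log N)^{\kappa+1}$. Use (15) for $t\le k-\log^2N$, and use (14) and (16) for the remaining $t\le k+K$. Off $S^*$ the main terms dominate, and $|c^\top b_{t,j}|\to\infty$ uniformly as $N\to\infty$.

By (11), all entries of $v(c(y))$ outside $S^*$ are saturated up to time $k+K$, with signs independent of $y$. Since $\varphi/\varepsilon>0$, on $[k-\log^2N,\,k+K]$ these signs are those of $\bar v$, shifted by $k$.

*Step 4: prescribing the inputs on $S^*$.* Let $w=(w^-,w^+):\mathcal K\to[-1,1]^S\times\mathcal W$ be any continuous map. We claim that $v(c(y))|_{S^*}=w(y)$ for some $y\in\mathcal K$.

Let $\hat v(y)$ be $v(c(y))$ with its entries on $S^*$ replaced by $w(y)$. Consider the continuous map
$$y\mapsto y+g(c(y),\hat v(y))|_{S^*}.$$
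Its first block lies in $[-C_0,C_0]^S$ by the choice of $C_0$. By (10) and Step 3, its second block is $Y(w^+(y))+o(1)$, which lies in $\mathcal Y$.

Brouwer's theorem gives a fixed point. There the gradient at $\hat v(y)$ vanishes on $S^*$. So both $\hat v(y)$ and $v(c(y))$ minimize the same strictly convex function over the entries in $S^*$, the others being fixed. They coincide, which proves the claim.

*Step 5: the two states.* Apply Step 4 to the constant map $(0,w^*)$. This gives an optimal sequence $v$ at a state $x$. For $y\in\mathcal K$ define the tail difference
$$\Theta_l(y)=\sum_{t>k+K,\,j}\beta_{lj}\mu_l^t\,\big(v(c(y))-v\big)_{t,j}=O(r_l^k\eta).$$
Fix $t_0>0$ with $w^*+t_0q\in\operatorname{int}\mathcal W$, identifying polynomials with coefficient vectors. Determine $\zeta\in\mathbb C$ and a real polynomial $W$ of degree less than $d_s$ from the linear system
$$\mathcal T(\zeta)+\nu^k\big(t_0q(\nu)+W(\nu)\big)+\Theta_\nu(y)=0,$$
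$$Z_\zeta(\mu_l)+\mu_l^kW(\mu_l)+\Theta_l(y)=0\qquad(\mu_l\text{ slow}).$$
Eliminating $\zeta$ and dividing by $\mu_l^k$ leaves an $O(\gamma^{k/2})$ perturbation of a fixed Vandermonde system. The solution is thus unique and continuous in $y$, with $\|W\|\lesssim\eta$ and $\|Z_\zeta\|\le e^{O(\tau)}\rho^k$.

By the choice of $k$, we have $\mathcal T(\zeta)=\zeta_0\,\mathcal T(1)(1+O(\eta))$, where $\zeta_0=-t_0\rho^k|q(\nu)/\mathcal T(1)|$ is real. Lemma 6.2 yields
$$|\operatorname{Re}\zeta|\asymp|\zeta_0|\ge\rho^ke^{-O(\tau)},\qquad|\operatorname{Im}\zeta|\lesssim\eta\,\varepsilon_N^{\,s-1}|\zeta_0|. \tag{17}$$

Apply Step 4 to the map $y\mapsto(Z_\zeta,\ w^*+t_0q+W)$. This gives an optimal sequence $\tilde v$ at a state $\tilde x$. Its first input satisfies $\tilde v_{0,1}-v_{0,1}=q_0(0)\operatorname{Re}\zeta$.

By construction, the $l$-th coordinate of $\sum b_{t,j}(\tilde v-v)_{t,j}$ is $e(\mu_l)\operatorname{Im}\zeta$. This is exact if $r_l\ge\rho$, and holds up to $O(\rho^k\gamma^k)$ for fast modes. Both states have zero stable part, so (6) and Lemma 6.1 give
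$$\|\tilde x-x\|\lesssim|\operatorname{Im}\zeta|+\rho^k\gamma^k+\gamma^T.$$
The last two terms are exponentially smaller than $|\zeta_0|$, since $\tau\ll k\ll T$. As $\eta\,\varepsilon_N^{s-1}\le N^{-s}(\log N)^C$, the claimed inequality follows from (17). Lemma 6.1 provides $\mathcal B$.

*Step 6: infinite horizon.* Fix $N$ and let $T\to\infty$. States and costates stay bounded. By (4) and (5), $2J_T\le x_0^\top\lambda_0$, so the costs stay bounded too.

Along a subsequence, both solutions converge termwise. Each limit has finite cost and a bounded costate, and satisfies (4) and the recursions in (3). For a competitor $x'$ of finite cost from the same state, convexity bounds its excess cost over the first $t$ stages from below by $-\lambda_t^\top(x'_t-x_t)$, which tends to zero. The limits are therefore optimal, and the inequality passes to the limit. ■

*Proof of Theorem 3.1.* The upper bounds follow from Propositions 5.2 and 4.2(iii). The lower bound is Proposition 6.3 with $N=T$. Both trajectories stay in $\mathcal B$, so they remain optimal under the added state constraints. ■

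*Proof of Theorem 3.2.* The upper bound follows from Propositions 5.3 and 4.2(iii). For the lower bound, apply Proposition 6.3 with $T=\infty$ and $N\asymp\log1/\delta$ chosen so that $e^{-CN}\ge\sqrt\delta$. Dividing the segment $[x,\tilde x]$ into pieces of length at most $\delta$ gives
$$\omega_\infty(\delta)\ge\frac{\|u_\infty(x)-u_\infty(\tilde x)\|}{1+\|x-\tilde x\|/\delta}\ge\tfrac12\min\big\{\sqrt\delta,\ \delta N^s(\log N)^{-C}\big\}.\qquad\blacksquare$$

## VII. Discussion

### A. Consequences for ReLU-based controllers

**Corollary 7.1.** For almost every plant and all sufficiently small $\varepsilon$, put $L=(\log1/\varepsilon)^s(\log\log1/\varepsilon)^C$.

(i) For every $T\in\mathbb N_\infty$, some ReLU network with values in $\mathcal U$ is within $\varepsilon$ of $u_T$ on $\mathcal X\cap\mathcal N$. It has Lipschitz constant $O(L)$ and $O((L/\varepsilon)^n)$ neurons, uniformly in $T$.

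(ii) If $s\ge1$ and $\mathcal X\supseteq\mathcal B$, every map within $\varepsilon$ of $u_\infty$ on $\mathcal X\cap\mathcal N$ has Lipschitz constant at least $(\log1/\varepsilon)^s(\log\log1/\varepsilon)^{-C}$. □

*Proof.* Theorem 3.2 with $\delta=\varepsilon^2$, together with convexity, gives $\|u_T(x)-u_T(\tilde x)\|\le L(\|x-\tilde x\|_1+\varepsilon^2)$. Take a net $\{x^a\}$ of $\mathcal X\cap\mathcal N$ whose spacing is a small multiple of $\varepsilon/L$. Following McShane [14], put
$$F_j(x)=\min_a\{u_{T,j}(x^a)+L\|x-x^a\|_1\},$$
and clip the result to $[-1,1]$. The error in each coordinate is at most $L\varepsilon^2$ plus $2L$ times the spacing. Each absolute value and each pairwise minimum takes $O(1)$ ReLUs. This proves (i).

Part (ii) follows from $\omega_\infty(\varepsilon)\le2\varepsilon+\varepsilon\,\mathcal L(F,\mathcal X\cap\mathcal N)$. ■

The Lipschitz certificate in [1] can be imposed near the origin or, more conservatively, on the whole state set. For almost every plant with $s\ge1$, and $\mathcal X\supseteq\mathcal B$, Theorem 3.1 quantifies the cost of the second choice. Keeping the Lipschitz constant of the error bounded forces a network gain of at least $T^{s-o(1)}$. In contrast, a prescribed worst-case error on $\mathcal X\cap\mathcal N$ is achievable with a gain independent of $T$.

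### B. Individual plants

The proofs also decide some explicit cases.

Suppose that $m=1$, the plant is stabilizable, no pole lies on the unit circle, and the unstable poles are positive and simple. Generalized Vandermonde determinants with distinct positive nodes never vanish. Nonvanishing is all that §V and the case $s=0$ of Appendix B require. The gain is therefore bounded for *every* such plant.

Now consider Example 1 in the appendix of [1], where $A$ is a scaled rotation with poles $1.1\pm0.2i$ and $B=\operatorname{diag}(0.5,0.4)$. Its $2\times2$ normalized minors are constant multiples of $|\sin k\theta|$ or $|\cos k\theta|$. The algebraic number $e^{2i\theta}=(117+44i)/125$ is not a root of unity, so Baker's theorem [15, Th. 3.1] gives $|\sin2k\theta|\gtrsim k^{-C}$.

Hence Proposition 4.2(ii) holds, and (12) holds with $\varepsilon_N$ equal to a negative power of $N$. The proof in §VI applies with this $\varepsilon_N$. On a large enough ball, the gain for this plant grows at least like a positive power of $T$.

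## VIII. Conclusion and Outlook

For almost every plant with box input constraints, the number of unstable oscillatory pairs determines both the growth of the maximal MPC gain and the regularity of the constrained LQR.

The upper bounds do not cover active state constraints or poles on the unit circle. It would be interesting to find the corresponding laws in those cases. The exact logarithmic factors, and the possible growth rates within the exceptional set of plants, also remain open.

## Appendix

We parametrize by the moduli and arguments of the modes and by the $\beta_{lj}$, with the signs of the real modes fixed. Locally, the map from $(A,B)$ to these parameters is a submersion. It thus suffices to prove Proposition 4.2 for almost all parameters.

### A. Proof of Proposition 4.2(i) and (ii)

Part (i) follows from the Borel–Cantelli lemma.

*Sparse polynomials.* Let $f$ be a real polynomial with constant term $1$ and $M$ other monomials. We claim that, for $\varepsilon<1$,
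$$\operatorname{meas}\{y\in(0,1):|f(y)|\le\varepsilon\}\le C_M\,\varepsilon^{2^{-M}}.$$
This is clear for $M=0$. Otherwise, $f_1=f-yf'/\deg f$ has the same constant term and one monomial fewer. Where $|f|\le\varepsilon$ and $|f_1|>2\sqrt\varepsilon$, we have $|f'|\ge\sqrt\varepsilon$. By Descartes' rule $f$ has at most $M$ intervals of monotonicity, so this set has measure at most $2M\sqrt\varepsilon$. Induction applied to $f_1$ proves the claim.

Now let $f$ be a complex polynomial in boundedly many variables, with boundedly many monomials and $f(0)\ne0$. Then
$$\operatorname{meas}\{y\text{ in the unit cube}:|f(y)|\le\varepsilon|f(0)|\}\lesssim\varepsilon^{1/C}. \tag{18}$$
Indeed, at such a point one of the ratios $f(y_1,\dots,y_a,0,\dots)/f(y_1,\dots,y_{a-1},0,\dots)$ has modulus at most $\varepsilon^{1/C}$. Apply the claim to its real part as a function of $y_a$, and use Fubini's theorem.

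*One channel, with $\beta=1$.* Fix arguments satisfying (i), and any subset of the modes. Let $y_1,y_2,\ldots\in(0,1)$ be the ratios of consecutive distinct moduli in this subset.

The normalized determinant is a polynomial in $y$ with at most $d!$ monomials. Its constant term comes from the permutations that preserve each class of equal modulus. In absolute value, that term is a product of factors $2|\sin((t_{a+1}-t_a)\theta)|$, one for each conjugate pair in the subset. By (i) it is $\gtrsim(1+\Delta)^{-d}$.

Up to shifts, there are $O((1+\Delta)^d)$ choices of times with spread $\Delta$. Apply (18) with $\varepsilon$ a large negative power of $1+\Delta$, and then the Borel–Cantelli lemma. The finitely many exceptions are nonzero almost surely. This proves (ii) in this case.

*Several channels.* Fix the modes. The normalized determinant is a polynomial of degree at most $d$ in $\beta$. The coefficient of $\prod_a\beta_{l_aj_a}$ is, in absolute value, a product of one-channel normalized minors. By equivalence of norms, the supremum of the polynomial on a fixed ball of real parameters is $\gtrsim(1+\Delta)^{-C}$.

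The Brudnyi–Ganzburg inequality [13] implies that a real polynomial $f\not\equiv0$ of degree at most $d$ satisfies $\operatorname{meas}\{|f|\le\varepsilon\sup|f|\}\lesssim\varepsilon^{1/d}$ on a ball. Apply it to the real or imaginary part, and use the Borel–Cantelli lemma as before. ■

### B. Proof of Proposition 4.2(iii)

Let $\Delta_a=t_a-t_{a-1}$ be the *gaps*. Scaling rows and columns by positive numbers gives $D=|\det M|$, where
$$M_{la}=\beta_{lj_a}\Big(\frac{\mu_l}{r_l}\Big)^{t_a}\prod_{\min(l,a)<q\le\max(l,a)}\Big(\frac{\min(r_l,r_q)}{\max(r_l,r_q)}\Big)^{\Delta_q}. \tag{19}$$

*The case $s=0$.* Suppose that $D\to0$ along a sequence. Pass to a subsequence on which the channels are fixed and each gap is constant or tends to infinity. By (19), $M$ is asymptotically block triangular. So $D$ tends to a product of fixed nonzero normalized minors, a contradiction.

*Reduction in the general case.* Restrict the parameters to a compact set $\Omega$ on which distinct moduli are separated and (ii) holds with fixed constants. Countably many such sets cover almost all parameters. Let $N$ be a large power of two.

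For any configuration, one of the $d$ numbers $\ell=(\log N)^{2(\kappa+2)^a}$, $0\le a<d$, is such that no gap lies in $(\ell,\ell^{\kappa+2}]$. Call the gaps *short* or *long* accordingly. Set to zero every entry of (19) that contains a factor with $\Delta_q$ long and $r_q\ne r_l$. This changes the determinant by $O(\gamma^{\log^2N})$.

At a long gap with $r_{q-1}<r_q$, the truncated matrix is block triangular. It therefore suffices to treat a diagonal block in which each long gap $\Delta_q$ has $\mu_{q-1}=\bar\mu_q$. If the block contains $s'$ conjugate pairs, it has at most $N^{s'}(\log N)^C$ configurations up to shifts. We show that all their determinants have modulus at least $N^{-s'}(\log N)^{-C'}$, outside a subset of $\Omega$ of measure $O(1/\log^2N)$.

*Removing one long gap.* A block without long gaps has determinant $\gtrsim\ell^{-\kappa}$ in modulus, by (ii). Otherwise let $\Delta_q$ be the first long gap, and put $\theta=\arg\mu_q$.

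Only rows $q-1$ and $q$ have entries on both sides of this gap. The rows above them, and those below them, are each closed under conjugation. Laplace expansion gives
$$|\det M|=2|h_-|\,|h_+|\,|\sin\Phi|.$$
Here $h_-$ and $h_+$ are the principal minors on the indices $<q$ and $\ge q$. The angle $\Phi$ equals $\arg(h_-h_+)$ plus a fixed multiple of $\pi/2$.

By (ii), $|h_-|\gtrsim\ell^{-\kappa}$ and $h_+\ne0$. In $h_-$ only the last row depends on $\theta$, so
$$\partial_\theta\arg h_-=-t_{q-1}+O(\ell^{\kappa+1}).$$

Let $q'$ be the position of the next long gap, or one more than the last index if there is none. Expand $h_+$ along its first row as $\sum_{q\le a<q'}H_a$. We claim that
$$\max_a|H_a|\lesssim\ell^\kappa|h_+|. \tag{20}$$
This is trivial if there is one term. Otherwise, undo the scaling and write $H_a=\beta_{qj_a}\mu_q^{t_a}z_a$. The sums $\sum_{q\le a<q'}\beta_{lj_a}\mu_l^{t_a}z_a$ have modulus $|h_+|$ for $l=q-1,q$. They vanish for $q<l\le q'-2$, because those rows are supported on the same columns and annihilate the cofactors.

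These equations form a square system for $z$, of spread $O(\ell)$. Renumber its moduli and times from $1$, so that $r_1=r_2$ is the modulus of the pair. Cramer's rule, rearrangement and (ii) give
$$|z_a|\lesssim\ell^\kappa|h_+|\,r_a^{-t_a}\prod_{a'<a}(r_{a'+1}/r_{a'})^{t_{a'}}\le\ell^\kappa|h_+|\,r_1^{-t_a}.$$
This proves (20).

Let $M'$ be the principal submatrix on the indices $>q$. Then $|H_q|\asymp|\det M'|$, and each $H_a$ depends on $\theta$ only through $e^{it_a\theta}$. On $\Omega$, we conclude from (20) that
$$|\det M|\gtrsim\ell^{-2\kappa}|\sin\Phi|\,|\det M'|,\qquad\partial_\theta\Phi=\Delta_q+O(\ell^{\kappa+1})\ge\Delta_q/2. \tag{21}$$

*The measure estimate.* As a function of $\theta$, the product $h_-h_+$ is a trigonometric polynomial with frequencies in $[\Delta_q,2\Delta_q]$. Hence $\Phi$ takes each value modulo $\pi$ at most $4\Delta_q$ times. By change of variables, the set of $\theta$ with $\partial_\theta\Phi\ge\Delta_q/2$ and $|\sin\Phi|\le\varepsilon$ has measure $O(\varepsilon)$, whatever the other parameters.

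Iterating (21) gives $|\det M|\ge\ell^{-C}\prod_p|\sin\Phi_p|$, with one factor for each long gap. The angle $\Phi_p$ does not depend on the arguments attached to earlier long gaps. Integrating over these arguments in order, the set where $|\sin\Phi_p|\le\varepsilon_p$ for all $p$ has measure $O(\prod_p\varepsilon_p)$ in $\Omega$. A dyadic decomposition then gives
$$\operatorname{meas}\Big(\Omega\cap\Big\{\prod_p|\sin\Phi_p|\le\varepsilon\Big\}\Big)\lesssim\varepsilon(\log1/\varepsilon)^d.$$

Take $\varepsilon=N^{-s'}(\log N)^{-C'}$ with $C'$ large, and sum over the configurations. The total measure is $O(1/\log^2N)$, which is summable over the powers of two. The Borel–Cantelli lemma and multiplication over the blocks give $D\gtrsim N^{-s}(\log N)^{-C}$ almost surely. ■
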